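# Recursive Compressive Reconstruction of Slowly Changing Signal Sequences Is No Harder than Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the causal reconstruction of a slowly changing signal sequence from $n$ noisy Gaussian measurements per frame. The signal law may have arbitrary dependence across coordinates and over time. We assume that it is stationary, that its power is bounded and that its information density concentrates. Our algorithm uses the law only through a constant number of calls per frame to its Gaussian denoiser. We show that its error stays below an explicit time-invariant value for exponentially many frames. No causal estimator, of any complexity, improves on this value by more than a factor that tends to one as the change per frame becomes small compared with the noise. The algorithm takes extra measurements in a bounded number of initial frames. We show that these are necessary: without them, exponentially many denoiser calls can be required. For sparse sequences with gradual magnitude change and, on average, $S_a$ support additions and $S_a$ removals per frame, the threshold for noise-stable reconstruction is exactly $n=2S_a$, and it is reached in polynomial time.

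## I. Introduction

For a single signal, compressive sensing (CS) has two different limits. One is the number of measurements that determines the signal. The other, often much larger, is the number that known efficient algorithms need. For a time sequence, recursive algorithms such as Kalman filtered CS, LS-CS and modified-CS save measurements by exploiting slow change [3], [4]. Vaswani [1] proved that the last two are "stable": given extra measurements at the initial time, their errors obey time-invariant bounds.

That paper ends with two questions. One concerns stability under a stochastic model of signal change. The other concerns stability of methods that also use slow change of the signal values. Behind both lies a more basic question. *How small can the time-invariant error be, and can an efficient algorithm reach it?*

We answer this for a general class of signal laws. The best error is given by a formula with one scalar minimization, and it can be reached by anyone who can remove white Gaussian noise from the signal. Thus the gap between the two limits closes for slowly changing sequences. The extra initial measurements, a side condition in [1], turn out to be essential for this.

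### A. Related Work

The stability results of [1] were extended in [2]; see [3] for a review. They assume a restricted isometry property of order larger than the support size, and they have no matching lower bounds. Ziniel and Schniter [5] developed approximate message passing (AMP) for dynamic CS and evaluated it numerically. Manoel et al. [6] analyzed streaming AMP for a fixed signal and compared it with procedures that retain only posterior marginals.

For one signal with independent entries, the optimal error is known [7], [8], and AMP does not always attain it. Spatial coupling [9] closes this gap by using specially designed band matrices with an oversampled seed [10]–[12]. Our mechanism is related. Here the matrices have no structure, the coupling comes from the dynamics of the signal, the entries may be dependent, and the estimate has zero delay. Lemmas 3 and 4 develop the shift argument of [12], [13] for this setting.

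AMP with a general denoiser was proposed in [14]. It was analyzed in [15] for Lipschitz denoisers and a fixed number of iterations. For general laws, posterior sampling is optimal up to constants [16], but under cryptographic assumptions it can be intractable even when denoising is easy [17]. We need no Lipschitz assumption, and our analysis covers exponentially many iterations.

We also use Gaussian conditioning [18], [19], orthogonalized iterates as in [20], and the I-MMSE identity [22] with its pointwise form [23]. Our lower bound is a discrete version of adaptive interpolation [21]. It evaluates one measurement at a time, as in [7].

### B. Paper Organization

Sec. II defines the problem and summarizes the results, and Sec. III gives the signal model. Sec. IV presents the algorithm and its stability. Sec. V gives the matching lower bound. Sec. VI shows that the initial measurements are necessary. Sec. VII treats sparse sequences, and Sec. VIII concludes. Longer proofs are in the Appendix.

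## II. Notation, Problem Definition and Overview of Results

### A. Notation and Problem Definition

We write $\|\cdot\|$ for the Euclidean or spectral norm, $M'$ for the transpose, and $\mathbf 1_J$ for the indicator of a set or index $J$. Logarithms are natural. At times $t\ge1$ we observe
$$y_t=A_tx_t+w_t. \tag{1}$$
Here $x_t\in\mathbb R^m$, the $n\times m$ matrix $A_t$ has independent $N(0,1/m)$ entries, and $w_t\sim N(0,\sigma^2I)$. The matrices and noise vectors are independent of each other and of the signal. We fix $\sigma>0$ and let $m\to\infty$ with $n/m\to\delta>0$.

A fixed number of *start-up frames* $t\le0$ are measured in the same way, with $n_0=O(m)$ rows each. An estimate $\hat x_t$ is *causal* if it uses only the data up to time $t$. We measure it by
$$\mathrm{err}_t:=\sigma^2+\|x_t-\hat x_t\|^2/m .$$
This is its mean squared error in predicting a new measurement of $x_t$.

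An event holds *with overwhelming probability* (w.o.p.) if, for large $m$, it fails with probability at most $e^{-cm}$, where $c>0$ does not depend on $m$ or $t$.

**Definition 1 (profile, denoiser).** A *profile* is a function $g:\mathbb Z\to[0,\infty)$. It assigns the signal-to-noise ratio (SNR) $g_j$ to the frame of age $j$. For finitely supported $g$, let
$$r_j=g_jx_{-j}+\sqrt{g_j}\,z_j, \tag{2}$$
with independent $z_j\sim N(0,I_m)$. The *denoiser* is $D_j(r,g):=\mathbb E[x_{-j}\mid r]$. The *information density* is $\imath(g):=\log\frac{p(r\mid x)}{p(r)}$. Put
$$I_m(g):=\mathbb E\,\imath(g)/m,\qquad \mathcal E^m_j(g):=\mathbb E\|x_{-j}-D_j(r,g)\|^2/m .$$

The error $\mathcal E^m_j$ is nonincreasing in every entry of $g$. The I-MMSE identity [22] states that
$$\partial I_m/\partial g_j=\mathcal E_j^m/2. \tag{3}$$

### B. Overview of Results

Let $R(\gamma)$ be the information per coordinate and per frame that (2) carries at constant SNR $\gamma$ (Definition 2). Define
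$$V:=\min_{\gamma>0}\ \frac{\delta}{\gamma}\exp\Big(\frac{2R(\gamma)+\sigma^2\gamma}{\delta}-1\Big). \tag{4}$$
Let $\omega$ bound the root mean square change of a coordinate in one frame. We prove the following.

1. For every $\eta>0$, a constant number of denoiser calls per frame keeps $\mathrm{err}_t\le e^{4\omega/\sigma}V+\eta$ for exponentially many frames (Theorem 1).
2. Every causal estimator has long-run average error at least $e^{-\omega/\sigma}V$ (Theorem 2).
3. Without start-up frames, exponentially many denoiser calls can be needed to do appreciably better than the zero estimate (Theorem 3).
4. For a stochastic form of the sparse model in [1], $V$ has order $\sigma^{2(1-2S_a/n)_+}$ (Corollary 1).

## III. Signal Model for Studying Stability

**Signal Model 1.** For each $m$, $(x_t)_{t\in\mathbb Z}$ is a random sequence in $\mathbb R^m$ with the following properties.

1. *(stationarity, power)* The sequence is stationary and $\|x_t\|^2\le m$.
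2. *(slow change)* $\mathbb E\|x_t-x_{t-1}\|^2\le\omega^2m$.
3. *(information stability)* For each finitely supported profile $g$, $I_m(g)$ has a limit $I(g)$. For each $\epsilon>0$, $|\imath(g)/m-I(g)|\le\epsilon$ w.o.p.

Condition 3 is an equipartition property. It is meant to exclude signals that are renewed all at once at rare times, since those pose a series of static problems. It holds in the following cases.

- The coordinates, or blocks of coordinates of fixed size, are independent copies of any bounded stationary process. Then $\imath(g)$ is a sum of independent sub-exponential variables.
- $x_t=F(\zeta_{t-l},\dots,\zeta_t)$, where the $\zeta_t$ are independent standard Gaussian vectors and $F$ is any $O(1)$-Lipschitz map into the ball of radius $\sqrt m$. Indeed, $\imath(g)$ is $O(\sqrt m)$-Lipschitz in $z$, and $\mathbb E[\imath(g)\mid x]$ is $O(\sqrt m)$-Lipschitz in $x$, so Gaussian concentration applies. By (3), the limit $I$ exists along a subsequence.
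- The signal is built from a random codebook, as in Sec. VI.

**Definition 2.** Put $R(\gamma):=\lim_{T\to\infty}I(\gamma\mathbf 1_{[1,T]})/T$. By subadditivity, the limit exists and equals the infimum. For any profile $g$, put
$$\mathcal E_j(g):=\inf_{J\text{ finite}}\ \liminf_{m\to\infty}\mathcal E_j^m(g\mathbf 1_J),\qquad s_j(g):=\sqrt{\sigma^2+\mathcal E_j(g)} .$$

**Proposition 1 (simple facts).**

1. $\mathcal E_j(g)\in[0,1]$ is nonincreasing in $g$. If $g_j$ is nondecreasing in $j$, then $\mathcal E_j(g)$ is nonincreasing in $j$.
2. $|s_j(g)-s_{j-1}(g)|\le\omega$.
3. $I(g)\ge\sum_jR(g_j)$ for finitely supported $g$.
4. The minimum in (4) is attained at some $\gamma\le\delta/\sigma^2$. If $R(\gamma)\le H+\gamma\Delta/2$ for all $\gamma$, then $V\le(\sigma^2+\Delta)e^{2H/\delta}$.

*Proof:* Fact 1 follows from monotonicity and stationarity. Fact 2 holds because $\sqrt{m\mathcal E^m_j}$ is the $L^2$ distance from $x_{-j}$ to the space of functions of $r$.

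For fact 3, (3) and monotonicity give $I(g)+I(h)\ge I(\max(g,h))+I(\min(g,h))$. Let $g$ be supported on $T$ consecutive indices. Take $N$ consecutive shifts of $g$ and sort them pointwise by repeated max/min operations. The $l$-th sorted profile equals the $l$-th largest entry of $g$ on $N-T+1$ consecutive indices. Hence $NI(g)\ge(N-T+1)\sum_jR(g_j)$. Let $N\to\infty$.

For fact 4, the function in (4) is continuous, diverges at $0$, and increases for $\gamma>\delta/\sigma^2$. The bound follows by taking $\gamma=\delta/(\sigma^2+\Delta)$. ∎

## IV. Denoiser-CS and its Stability

The algorithm has two parts. For each frame, an *extractor* converts the measurements and the current estimates into an observation of the form (2). A better estimate gives a higher SNR. The denoiser then combines these observations across frames and returns better estimates.

**Algorithm 1 (Extractor for one frame).** Split the rows into $n_1$ main rows $(A,y)$ and $Q$ further disjoint groups $(A^{(i)},y^{(i)})$ of $n_2$ rows each. Let $\delta_1=n_1/m$.

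1. *Open.* Let $\hat v_0$ be $\|y\|^2/n_1$ clipped to $[\sigma^2,1+\sigma^2]$. Set $q_0=y/\|y\|$, $\hat\pi_0=0$ and $\hat a_0=\sqrt{\delta_1/\hat v_0}$.
2. *Update number $i\le Q$, given an estimate $\hat x$.* Choose $u_i$ of norm $\sqrt m$, orthogonal to $u_1,\dots,u_{i-1}$, with $\hat x\in\mathrm{span}(u_1,\dots,u_i)$. Obtain $q_i$ by Gram–Schmidt orthonormalization of $-Au_i$ against $q_0,\dots,q_{i-1}$. Set
$$\hat b_i=\langle y^{(i)},A^{(i)}u_i\rangle/n_2,\qquad \hat\pi_i=\hat\pi_{i-1}+\hat b_iu_i,$$
$$\hat v_i=\max(\sigma^2,\hat v_{i-1}-\hat b_i^2),\qquad \hat a_i=\hat b_i\sqrt{\delta_1/(\hat v_{i-1}\hat v_i)} .$$
3. *Output after $i\ge0$ updates.* Return $G=\delta_1/\hat v_i$ and $o=G\hat\pi_i+\sqrt m\,A'\sum_{l=0}^i\hat a_lq_l$.

We write $(G_t,o_t)$ for the current output for frame $t$. Note that $G_t$ never decreases and is at least $\delta_1/(1+\sigma^2)$.

**Algorithm 2 (Denoiser-CS).** The parameters are integers $W\le L$ and profiles $\tilde g^1,\dots,\tilde g^K$ on $\{0,\dots,L-1\}$. Open extractors for the start-up frames $-L<t\le0$, using all $n_0$ rows as main rows. For $t\ge1$, do the following.

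1. *New frame.* Open an extractor for frame $t$, with $Q=WK$.
2. *Refine.* For $k=1,\dots,K$, put $g=\tilde g^k$, draw new standard Gaussian vectors $z_j$, and form
$$r_j=\frac{g_j}{G_{t-j}}\,o_{t-j}+\sqrt{g_j\Big(1-\frac{g_j}{G_{t-j}}\Big)_+}\;z_j,\qquad 0\le j<L. \tag{5}$$
Call the denoiser. For $0\le j<\min(W,t)$, update the extractor of frame $t-j$ with $D_j(r,g)$.
3. *Output.* Let $\hat x_t$ be $D_0(r,g)$ from the last call.

### A. Stability result for Denoiser-CS

The first lemma holds however good or bad the supplied estimates are. This is why approximation errors do not accumulate over time.

**Lemma 1 (extractor).** Let $n_1/m$ and $n_2/m$ have positive limits. There are independent vectors $\xi_{t,l}\sim N(0,I_m)$, independent of the signal, with the following property. After $i$ updates of frame $t$, there is a random $a\in\mathbb R^{i+1}$ such that:

1. for each $\epsilon>0$, w.o.p.,
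$$\big|G_t-\|a\|^2\big|\le\epsilon,\qquad \Big\|o_t-\|a\|^2x_t-\sum_{l=0}^ia_l\xi_{t,l}\Big\|\le\epsilon\sqrt m ;$$
2. for each estimate $\hat x$ supplied so far,
$$\frac{\delta_1}{\sigma^2+\|x_t-\hat x\|^2/m}\le\|a\|^2\le\frac{\delta_1}{\sigma^2}.$$

Randomness that the algorithm draws later is independent of these quantities.

*Proof:* See Appendix A.

Call $g\in(0,\infty)^L$ *regular* if $I$, restricted to profiles on $\{0,\dots,L-1\}$, is differentiable at $g$. Since $I$ is Lipschitz, almost every $g$ is regular.

**Lemma 2 (one denoiser call).** Fix a regular $g$ and $\kappa,\epsilon>0$. Consider a call at time $t$ with input (5). W.o.p., if $G_{t-j}\ge g_j+\kappa$ for all $0\le j<L$, then for all these $j$,
$$\|x_{t-j}-D_j(r,g)\|^2/m\le\mathcal E_j(g)+\epsilon .$$

*Proof:* See Appendix B.

So frame $t-j$ can be raised to any SNR below $\delta_1/s_j(g)^2$. For a single signal, this iteration can stall at a poor fixed point. The next lemma restricts how it can stall for a sequence.

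**Lemma 3 (shift inequality).** Let $g$ be nondecreasing, equal to $\gamma_-$ for all small $j$ and to $\gamma_+$ for all large $j$. Then
$$2R(\gamma_+)-2R(\gamma_-)\ge\sum_j(g_j-g_{j-1})\,\mathcal E_j(g).$$

*Proof:* Put $h^l_i=g_{i+l}$ for $1\le i\le T$, and $h^l_i=0$ otherwise. As $l$ increases, $h^l$ passes from $\gamma_-\mathbf 1_{[1,T]}$ to $\gamma_+\mathbf 1_{[1,T]}$ in finitely many steps. By (3) and monotonicity,
$$2I_m(h^l)-2I_m(h^{l-1})\ge\sum_{i=1}^T(g_{i+l}-g_{i+l-1})\,\mathcal E_i^m(h^l).$$
By stationarity, $\liminf_m\mathcal E^m_i(h^l)\ge\mathcal E_{i+l}(g)$. Sum over $l$, let $m\to\infty$, divide by $T$, and let $T\to\infty$. ∎

**Lemma 4 (schedule).** For every $\eta>0$ there are $0<\kappa<\delta/(3+3\sigma^2)$, $\gamma\le\delta/\sigma^2$, integers $1\le W\le L$, and profiles $g^1,\dots,g^K$ on $\{0,\dots,L-1\}$ with values in $[0,\gamma]$, such that:

1. *(start)* $g^1_j=0$ for $j<W$, and $g^1_j=\gamma$ for $W\le j<L$;
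2. *(each increase is feasible)* if $g^{k+1}_j\ne g^k_j$, then $(g_j^{k+1}+2\kappa)\,s_j(g^k)^2<\delta$;
3. *(one more frame reaches $\gamma$)* $g^K_{W-1}=\gamma$;
4. *(error of the newest frame)* $s_0(g^K)^2<e^{4\omega/\sigma}V+\eta$.

*Proof:* See Appendix C.

**Theorem 1 (Stability of Denoiser-CS).** Assume Signal Model 1 and (1), and let $n_0=\lceil2(1+\sigma^{-2})n\rceil$. For every $\eta>0$ there are parameters for Algorithm 2 and a constant $c>0$, all independent of $m$, such that the following hold for all large $m$.

1. For every $T$, with probability at least $1-Te^{-cm}$,
$$\mathrm{err}_t\le e^{4\omega/\sigma}V+\eta\qquad\text{for all }1\le t\le T .$$
2. Each frame costs $K$ denoiser calls and $O(mn)$ other operations, and only the last $L$ frames are stored.

The same holds if the denoiser is replaced by a routine whose output is w.o.p. within $o(\sqrt m)$ of it.

*Proof:* Take the schedule of Lemma 4. Choose regular profiles with $g^k_j<\tilde g^k_j<g^k_j+\kappa$, so that $\mathcal E_j(\tilde g^k)\le\mathcal E_j(g^k)$. Put $n_1=\lfloor(1-\epsilon)n\rfloor$ and $n_2=\lfloor(n-n_1)/Q\rfloor$. The schedule involves finitely many strict inequalities, and we take $\epsilon$ small compared with their margins.

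We show by induction that, at the start of round $k$ of time $t$,
$$G_{t-j}\ge g^k_j+2\kappa\qquad(0\le j<L). \tag{6}$$
Every frame has $G\ge\delta_1/(1+\sigma^2)\ge2\kappa$. Every start-up frame has $G\ge2n/(m\sigma^2)\ge\gamma+2\kappa$. So (6) holds for $t=k=1$, and it always holds for start-up frames.

Assume (6). By Lemma 2, the normalized squared errors in this round are at most $\mathcal E_j(g^k)+\epsilon$. This also covers an $o(\sqrt m)$ error in the denoiser. By Lemma 1, each updated frame then has
$$G_{t-j}\ge\frac{\delta_1}{s_j(g^k)^2+\epsilon}-\epsilon .$$
By claim 2 of Lemma 4, and because $G$ never decreases, (6) holds in round $k+1$.

In round $K$, claim 4 gives the error bound. Claim 3 shows that the frames of ages $W-1,\dots,L-1$ all have $G\ge\gamma+2\kappa$. Hence (6) holds in round 1 of time $t+1$.

Each time step uses a bounded number of events that hold w.o.p. A union bound proves claim 1 of the theorem. Claim 2 is immediate from the algorithms. ∎

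### B. Discussion

The proof uses the signal law only through the numbers $\mathcal E_j(\tilde g^k)$, which equal $2\partial_jI(\tilde g^k)$ by Lemma 6 below. So the same parameters work for all laws with the same function $I$. No coordinate structure, Markov property or smoothness of the denoiser is used.

As noted in [1, Remark 1], under Gaussian noise one cannot expect a small error bound to hold simultaneously at all times. Theorem 1 gives it for $e^{cm/2}$ frames. If the start-up is repeated that rarely, we get $\sup_{t\ge1}\mathbb E\,\mathrm{err}_t\le e^{4\omega/\sigma}V+2\eta$, because $\mathrm{err}_t\le\sigma^2+4$ always holds for the exact denoiser.

### C. Limitations

The results of [1], [2] allow one fixed matrix and adversarial bounded noise, and their algorithms need no signal law. We need a new Gaussian matrix at each time, and a denoiser for the law. Our state is a window of frames rather than a single estimate. The constants $W,L,K,c$ depend on $I,\delta,\sigma,\omega,\eta$, and we do not give explicit bounds on them.

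## V. Optimality of Denoiser-CS

**Lemma 5 (information in the measurements).** Under Signal Model 1, for every fixed $T$,
$$\liminf_{m\to\infty}\frac1m\,\mathsf I(x_1,\dots,x_T;\,y_1,\dots,y_T\mid A_1,\dots,A_T)\ge\frac{T\delta}{2}\log\frac V{\sigma^2},$$
where $\mathsf I$ denotes mutual information.

*Proof:* See Appendix D.

**Theorem 2 (lower bound).** Assume Signal Model 1 and (1). Every causal estimator, with or without start-up frames, satisfies
$$\liminf_{T\to\infty}\ \liminf_{m\to\infty}\ \frac1T\sum_{t=1}^T\mathbb E\,\mathrm{err}_t\ \ge\ e^{-\omega/\sigma}V .$$

*Proof:* Put $\hat x_0=0$ and $p_t=\mathbb E\|x_t-\hat x_{t-1}\|^2/m$. The matrix $A_t$ is independent of $(x_t,\hat x_{t-1})$. So each entry of $y_t-A_t\hat x_{t-1}$ has second moment $\sigma^2+p_t$. The start-up frames carry $O(m)$ nats. The chain rule and the Gaussian maximum entropy bound therefore show that the mutual information in Lemma 5 is at most
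$$Cm+\frac n2\sum_{t=1}^T\log\frac{\sigma^2+p_t}{\sigma^2},$$
with $C$ independent of $T$.

The function $s\mapsto\log(\sigma^2+s^2)$ is $(1/\sigma)$-Lipschitz. Slow change thus gives $\sigma^2+p_t\le e^{\omega/\sigma}\,\mathbb E\,\mathrm{err}_{t-1}$ for $t\ge2$. Now apply Lemma 5 and Jensen's inequality. ∎

Theorems 1 and 2 differ by the factor $e^{5\omega/\sigma}$, whatever the signal law and the measurement rate. For example, suppose each coordinate is a fixed mean-square continuous process, and let the frame rate increase. Then $\omega\to0$, so $V-\sigma^2$ is asymptotically the exact causal minimum mean squared error, and Denoiser-CS attains it.

## VI. Necessity of the Initial Measurements

Fix $\eta\in(0,1/4)$ and put $\nu=\eta/16$. Choose any $\sigma$ with $\sigma^2e^{4+2/\nu}<\eta$, and an integer $d\ge4/\sigma^2$. Let $m=dk$ and $n=\lfloor\nu k\rfloor$, with $k\to\infty$.

**Signal Model 2.** Draw a codebook $\mathcal C$ of $N=\lceil e^k\rceil$ independent uniform points on the sphere of radius $\sqrt k$ in $\mathbb R^k$. Split the coordinates into $d$ groups of size $k$. Given $\mathcal C$, generate the signal as follows. Choose a uniform phase $\phi$ modulo $d$. At time $t$, group $t+\phi\bmod d$ receives a new independent uniform element of $\mathcal C$, and the other groups do not change.

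We call each such draw a *block*. One block is born at each time, and it lives for $d$ frames. To model finite precision, we add independent $N(0,m^{-2})$ errors to the entries of every denoiser output.

**Theorem 3 (no start-up).** There is $c>0$ such that the following hold.

1. For almost every sequence of codebooks, Signal Model 2 satisfies Signal Model 1, with $\|x_t\|^2=m$ and a nonrandom $I$. With start-up frames, Denoiser-CS with fixed parameters attains $\|x_t-\hat x_t\|^2\le\eta m$ for all $t\le e^{cm}$, w.o.p.
2. Consider any algorithm, causal or not, that receives only $(A_t,y_t)_{1\le t\le T}$, with $T\le e^{cm}$. Suppose it accesses $\mathcal C$ only through at most $e^{cm}$ denoiser calls, on windows of length at most $e^{cm}$. Then, w.o.p. over all the randomness,
$$\|x_t-\hat x_t\|^2\ge(1-\eta)m\qquad\text{for all }1\le t\le T .$$

*Proof:* See Appendix E.

This is an unconditional bound on the number of calls, and it is not caused by a lack of information. Take a candidate sequence whose squared distance from the true one is at least $\eta m$ in at least $\eta T$ frames. By the chi-square lower tail bound, its total squared residual is below $2\sigma^2nT$ with probability at most $(2e\sigma^2/\eta^2)^{\eta nT/2}$. There are at most $dN^{T+d}$ candidates. So, for small $\sigma$ and $T\ge d$, exhaustive search is accurate in all but $\eta T$ frames without any start-up.

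## VII. Sparse Sequences with Gradual Magnitude Change

The following is Generative Model 1 of [1], with random numbers of additions and removals.

**Signal Model 3.** Fix $\alpha,\beta>0$ and an integer $d\ge\max(2,\alpha,\beta)$. The coordinates are independent stationary copies of this Markov chain.

1. *(addition)* At value $0$, with probability $\alpha/d$, start a ramp towards $+1$ or $-1$, with equally likely sign.
2. *(decrease)* At value $\pm1$, with probability $\beta/d$, start a ramp towards $0$.
3. *(ramp)* A ramp consists of $d$ steps of size $1/d$.

The mean number of additions per frame, and also of removals, is $S_a=\lambda m$, where $1/\lambda=d/\alpha+d/\beta+2(d-1)$. The mean support size $S_0$ is at least $2(d-1)S_a$. Signal Model 1 holds with $\omega=1/d$. The denoiser is the forward–backward algorithm applied to each coordinate, and it costs $O(m)$ operations.

**Corollary 1 (measurement threshold).** Let $n/S_a\to\nu>0$ and $1/d\le\sigma\le1$. There is $C=C(\alpha,\beta,\nu)$ such that
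$$C^{-1}\sigma^{2(1-2/\nu)_+}\le V\le C\sigma^{2(1-2/\nu)_+}.$$
Consequently:

1. if $\nu>2$, Denoiser-CS is stable with $\|x_t-\hat x_t\|^2/m=O(\sigma^{2-4/\nu})$, and no causal estimator has a better exponent;
2. if $\nu\le2$, the long-run mean squared error of every causal estimator stays bounded away from zero as $\sigma\to0$ and $d\to\infty$ with $d\ge1/\sigma$.

*Proof:* The bounds on $V$ are proved in Appendix F. The rest follows from Theorems 1 and 2, since $\omega\le\sigma$. ∎

The threshold is thus one measurement per support change. The sparsity ratio $S_0/m$ affects only the constant $C$. In comparison, the conditions in [1], [2] require $n>S_0$, and $S_0/S_a$ grows without bound as the ramps become more gradual.

## VIII. Conclusions

For stationary, information-stable and slowly changing signals, optimal causal reconstruction from Gaussian measurements reduces to denoising. The optimal error is given by (4), up to factors that tend to one with $\omega/\sigma$. The reduction needs extra measurements at the start, and no efficient black-box reduction can do without them. This gives a stability result of the kind asked for in [1], for stochastic models and for a method that uses slow value change, together with a matching lower bound. Two open problems are to treat partial Fourier measurements and to bound the window length explicitly under a mixing assumption.

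## Appendix

### A. Proof of Lemma 1

Fix a frame and drop $t$. On the main rows, put $H=[\sqrt mA,\ w/\sigma]$ and $\tilde x=(x,\sigma\sqrt m)$. Then $H$ is a standard Gaussian $n_1\times(m+1)$ matrix and $y=H\tilde x/\sqrt m$. Give vectors of $\mathbb R^m$ a last coordinate equal to zero. Define the exact versions of the extractor's quantities:
$$b_i=\langle x,u_i\rangle/m,\qquad \pi_i=\sum_{l=1}^ib_lu_l,\qquad v_i=\|\tilde x-\pi_i\|^2/m,$$
$$a_0=\sqrt{\delta_1/v_0},\qquad a_i=b_i\sqrt{\delta_1/(v_{i-1}v_i)} .$$
Then $v_i=v_{i-1}-b_i^2\in[\sigma^2,1+\sigma^2]$ and $\sum_{l\le i}a_l^2=\delta_1/v_i$. The vector $\pi_i$ is the projection of $x$ on a space that contains all supplied estimates. This proves claim 2.

Let $f_0,f_1,\dots$ be the Gram–Schmidt orthonormalization of $\tilde x,-u_1,-u_2,\dots$, and put $p_i=(\tilde x-\pi_i)/v_i$. We have $\langle p_i,\tilde x\rangle=m$ and $p_i\perp u_1,\dots,u_i$. So $p_i-p_{i-1}$ is orthogonal to $\tilde x,u_1,\dots,u_{i-1}$, and is therefore a multiple of $f_i$. Its squared norm is $m(1/v_i-1/v_{i-1})$, and its inner product with $-u_i$ is $mb_i/v_{i-1}$. Hence $\delta_1(p_i-p_{i-1})=\sqrt{n_1}\,a_if_i$. Also $\delta_1p_0=\sqrt{n_1}\,a_0f_0$. Summing,
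$$\sqrt{n_1}\sum_{l=0}^ia_lf_l=\frac{\delta_1}{v_i}(\tilde x-\pi_i). \tag{7}$$

The vectors $q_0,q_1,\dots$ are the Gram–Schmidt orthonormalization of $Hf_0,Hf_1,\dots$. Condition on the whole signal. The algorithm depends on $H$ only through the products
$$Hf_0,\ H'q_0,\ Hf_1,\ H'q_1,\ \dots$$
Reveal these in the order in which they are used, interleaved with the products for other frames and with all other randomness. Each new direction is determined by what is already revealed. So at every stage, the part of $H$ orthogonal to the revealed left and right directions is conditionally standard Gaussian.

It follows that $\chi_i:=q_i'Hf_i$ is the norm of a standard Gaussian vector of dimension $n_1-i$. Since $q_i'Hf_l=0$ for $l<i$,
$$H'q_i=\chi_if_i+P_i\xi_i,$$
where $P_i$ projects orthogonally to $f_0,\dots,f_i$. We complete $\xi_i$ in these $i+1$ directions with auxiliary independent Gaussians. Then $\xi_i$ is standard Gaussian given everything revealed before it. The first $m$ coordinates of these vectors therefore have the stated independence. Moreover, for each $\epsilon'>0$, w.o.p.,
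$$\|H'q_i-\sqrt{n_1}f_i-\xi_i\|\le\epsilon'\sqrt m. \tag{8}$$

By (7) and (8), the vector $\frac{\delta_1}{v_i}\pi_i+\sum_la_lH'q_l$ is within $O(\epsilon'\sqrt m)$ of $\frac{\delta_1}{v_i}\tilde x+\sum_la_l\xi_l$. Its first $m$ coordinates are the extractor's output with exact coefficients.

Finally, $u_i$ is independent of the $i$-th group of rows. Bernstein's inequality gives $|\hat b_i-b_i|\le\epsilon'$ and $|\hat v_0-v_0|\le\epsilon'$ w.o.p. All $v_l$ and $\hat v_l$ are at least $\sigma^2$, and $\|H\|=O(\sqrt m)$ w.o.p. So using estimated coefficients changes $G$ by $O(\epsilon')$ and $o$ by $O(\epsilon'\sqrt m)$. Take $\epsilon'$ small. ∎

### B. Proof of Lemma 2

We first relate information densities to errors.

**Proposition 2.** Let $x$ be random with $\|x\|^2\le m$, and let $\mathcal D$ be any data. Let $\rho_s=sx+B_s$ for $0\le s\le\ell$, where $B$ is a Brownian motion independent of $(x,\mathcal D)$. Put $\Lambda=\log\frac{p(\rho_\ell\mid x)}{p(\rho_\ell\mid\mathcal D)}$. For $0<\epsilon\le1$, each of the following fails with probability at most $2e^{-\epsilon^2\ell m/512}$.

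1. For a given function $v$ of $\mathcal D$ with $\|v\|\le3\sqrt m$, we have $\|x-v\|^2\ge2\Lambda/\ell-\epsilon m$.
2. With $\mu_s=\mathbb E[x\mid\mathcal D,\rho_s]$ and $\bar x=\ell^{-1}\int_0^\ell\mu_s\,ds$, we have $\|x-\bar x\|^2\le2\Lambda/\ell+\epsilon m$.

*Proof:* Let $p_v$ be the $N(\ell v,\ell I)$ density. Then
$$\Lambda=\frac\ell2\|x-v\|^2+\langle x-v,B_\ell\rangle+\log\frac{p_v(\rho_\ell)}{p(\rho_\ell\mid\mathcal D)} .$$
The middle term is conditionally Gaussian with variance at most $16\ell m$. The last ratio has mean one. Bounding each of these two terms by $\epsilon\ell m/4$ proves claim 1.

For claim 2, apply Itô's formula to the logarithm of $\int\exp(-\frac s2\|x-x^*\|^2-\langle x-x^*,B_s\rangle)\,P(dx^*\mid\mathcal D)$. As in [23], this gives
$$\Lambda=\frac12\int_0^\ell\|x-\mu_s\|^2ds+\int_0^\ell\langle x-\mu_s,dB_s\rangle .$$
The martingale has quadratic variation at most $4\ell m$. Its exponential tail bound and Jensen's inequality prove the claim. ∎

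**Lemma 6.** If $g$ is regular, then $\mathcal E_j(g)=2\partial_jI(g)$ for $0\le j<L$. Under the exact channel (2), for each $\epsilon>0$, we have $\|x_{-j}-D_j(r,g)\|^2/m\le\mathcal E_j(g)+\epsilon$ w.o.p.

*Proof:* The functions $I_m$ are concave in $g_j$. So their derivatives converge at $g$, which proves the first claim.

Write $E=\mathcal E_j(g)$, $x=x_{-j}$ and $\hat x=D_j(r,g)$. Choose $\ell<g_j$ so that both one-sided difference quotients of $2I$ in $g_j$, with step $\ell$, are within $\epsilon$ of $E$.

Apply claim 2 of Proposition 2, with $\mathcal D$ the observation at profile $g-\ell\mathbf 1_j$. Adding $\rho_\ell$ to its $j$-th component gives $r$, which is a sufficient statistic for $(\mathcal D,\rho)$. So $\Lambda=\imath(g)-\imath(g-\ell\mathbf 1_j)$. By information stability, $\|x-\bar x\|^2\le(E+3\epsilon)m$ w.o.p. Similarly, claim 1 with $\mathcal D=r$ gives $\|x-\hat x\|^2\ge(E-3\epsilon)m$ w.o.p.

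Thus $\|x-\bar x\|^2-\|x-\hat x\|^2$ is at most $6\epsilon m$ w.o.p., and it is always at most $4m$. Given the data $(\mathcal D,\rho)$ of the first application, its conditional mean is $\|\hat x-\bar x\|^2$. Apply Markov's inequality to the conditional probability of the exceptional event. This gives $\|\hat x-\bar x\|^2\le7\epsilon m$ w.o.p. Since $\epsilon$ is arbitrary, the triangle inequality finishes the proof. ∎

We now prove Lemma 2. Let $\mathcal B$ be the set of signal and input pairs for which its conclusion fails. By Lemma 6 and stationarity, $\mathcal B$ has probability at most $e^{-c_0m}$ under (2), for some $c_0>0$.

Consider deterministic coefficient vectors $\alpha=(\alpha_j)_{j<L}$, of the lengths in Lemma 1, with $g_j+\kappa/2\le\|\alpha_j\|^2\le G_{\max}$. Here $G_{\max}$ is a constant upper bound on $n_0/(m\sigma^2)$. In (5), replace $G_{t-j}$ by $\|\alpha_j\|^2$ and replace $o_{t-j}$ by $\|\alpha_j\|^2x_{t-j}+\sum_l\alpha_{j,l}\xi_{t-j,l}$. The resulting input has exactly the law (2), jointly with the signal.

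Let $P_\alpha$ be the law of this input given the signal and everything revealed before the call. Then $\mathbb E P_\alpha(\mathcal B)\le e^{-c_0m}$. Take an $\epsilon'$-net of the possible $\alpha$; its size does not depend on $m$. W.o.p., $P_\alpha(\mathcal B)\le e^{-c_0m/2}$ at all net points, and all the vectors $\xi$ involved have norm at most $2\sqrt m$.

Suppose $G_{t-j}\ge g_j+\kappa$ for all $j$, and that Lemma 1 holds with tolerance $\epsilon'\le\kappa/2$. Let $\alpha$ be the net point nearest to the actual coefficients. Let $P$ be the conditional law of the actual input. Both $P$ and $P_\alpha$ are Gaussian, with scalar covariance in each frame. Their means differ by $O(\epsilon'\sqrt m)$. Their variances are bounded below and differ by $O(\epsilon')$. Hence $\int(dP/dP_\alpha)^2dP_\alpha\le e^{C\epsilon'^2m}$, with $C$ independent of $\epsilon'$. By Cauchy–Schwarz,
$$P(\mathcal B)\le\exp(-c_0m/4+C\epsilon'^2m/2).$$
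Choose $\epsilon'$ small. ∎

### C. Proof of Lemma 4

For small $\kappa>0$, define
$$f(u)=\sqrt{\frac{\delta}{u+3\kappa}},\qquad \Psi(u)=2R(u)+\sigma^2u-\delta\log(u+3\kappa)+2\omega\int_0^uf .$$
Let $\gamma$ be the smallest minimizer of $\Psi$ among the multiples of $\kappa$ in $[0,\delta/\sigma^2]$. Round a minimizer of (4) down to this grid, and use $\int_0^uf\le2\sqrt{\delta u}\le2\delta/\sigma$. This gives
$$\Psi(\gamma)\le\delta+\delta\log(V/\delta)+4\omega\delta/\sigma. \tag{9}$$

*The iteration.* Fix $W$ and call the ages $0,\dots,W-1$ free. Start from $g=\gamma\mathbf 1_{[W,\infty)}$. In each round, increase $g_j$ by $\kappa$ at every free $j$ for which
$$g_j<\gamma\quad\text{and}\quad(g_j+3\kappa)\,s_j(g)^2<\delta .$$
By fact 1 of Proposition 1, this rule preserves the order between profiles on the grid, and it keeps a profile nondecreasing in $j$. It stops after finitely many rounds, at a profile $\bar g^W$ such that
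$$s_j(\bar g^W)\ge f(\bar g^W_j)\qquad\text{for all free $j$ with }\bar g^W_j<\gamma. \tag{10}$$

*The oldest free frame reaches $\gamma$.* Put $h^W_j=\bar g^W_{j+W}$. This is the result of the same iteration with free ages $-W,\dots,-1$. So $h^W$ increases with $W$ to a nondecreasing profile $h$ with values on the grid. It equals $\gamma$ for $j\ge0$, and it equals some grid value $\gamma_-$ for all small $j$.

Let $h_j<\gamma$, and let $J$ be finite. For large $W$, the age $j$ is free and $h^W=h$ on $J\cup\{j\}$. So $s_j(h\mathbf 1_J)\ge s_j(h^W)\ge f(h_j)$. Taking the infimum over $J$ gives $s_j(h)\ge f(h_j)$.

Now let $h_{j-1}<u\le h_j$. By fact 2,
$$s_j(h)\ge s_{j-1}(h)-\omega\ge f(h_{j-1})-\omega\ge f(u)-\omega .$$
Hence $s_j(h)^2\ge f(u)^2-2\omega f(u)$. Lemma 3 gives
$$2R(\gamma)-2R(\gamma_-)+\sigma^2(\gamma-\gamma_-)\ge\int_{\gamma_-}^\gamma(f^2-2\omega f).$$
This says that $\Psi(\gamma)\ge\Psi(\gamma_-)$. Since $\gamma$ is the smallest minimizer, $\gamma_-=\gamma$. Thus $h_{-1}=\gamma$, and so $\bar g^W_{W-1}=\gamma$ for some finite $W$. Fix this $W$.

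*The error of the newest frame.* Write $g=\bar g^W$ and $s_j=s_j(g)$, and recall that $g_{-1}=0$. Let $g_{j-1}<u\le g_j$. For $j\ge1$, (10) gives $s_j\ge f(u)-\omega$ as above. So for all $j\ge0$,
$$s_j^2\ge\min(s_0^2,f(u)^2)-2\omega f(u). \tag{11}$$
For every $U>0$, direct integration gives $\int_0^U\min(s_0^2,\delta/u)\,du\ge\delta+\delta\log(Us_0^2/\delta)$. Therefore
$$\int_0^\gamma\min(s_0^2,f^2)\ge\delta+\delta\log\frac{(\gamma+3\kappa)s_0^2}{\delta}-3\kappa(1+\sigma^2).$$
Together with (11) and Lemma 3, this yields
$$\delta+\delta\log(s_0^2/\delta)\le\Psi(\gamma)+3\kappa(1+\sigma^2).$$
By (9), $s_0^2\le V\exp(4\omega/\sigma+3\kappa(1+\sigma^2)/\delta)$. This gives claim 4 for small $\kappa$.

The iterates thus have all four properties, except that their supports are infinite. Claims 2 and 4 consist of finitely many strict inequalities. By Definition 2, these remain true when the profiles are cut off at a sufficiently large age $L$. ∎

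### D. Proof of Lemma 5

Let $\mathbf x=(x_1,\dots,x_T)$ and $\Gamma=3+\delta/\sigma^2$. In this proof we index profiles by time. Let $\theta=(\mathbf k,g)$, with integers $0\le k_t\le n$ and $g\in[0,\Gamma]^T$. The data $\mathcal D_\theta$ consist of the first $k_t$ rows of $(A_t,y_t)$ and a Gaussian observation of $x_t$ at SNR $g_t$, for each $t$.

Let $\imath_\theta$ be the information density of $\mathcal D_\theta$, and let $J(\theta)=\mathbb E\imath_\theta$. Let $M_t(\theta)$ be the minimum mean squared error for $x_t$, divided by $m$. We must bound $J(n\mathbf 1,0)$ from below.

*Step 1: we may assume that*
$$\sup_\theta\mathbb E|\imath_\theta-J(\theta)|=o(m),\qquad \sup_g|J(0,g)/m-I(g)|\to0. \tag{12}$$

Given $\mathbf x$, the gradient of $\imath_\theta$ in the underlying standard Gaussian variables has norm $O(\sum_t(\sqrt m+\sqrt m\|A_t\|+\|w_t\|))$. By the Gaussian Poincaré inequality, $\mathrm{Var}(\imath_\theta\mid\mathbf x)=O(m)$. This holds for every law with $\|x_t\|^2\le m$.

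The function $F_\theta(\mathbf x)=\mathbb E[\imath_\theta\mid\mathbf x]/m$ is a normalized relative entropy. By the chain rule and convexity, one more row increases $mF_\theta$ by an amount in $[0,2/\sigma^2]$. An SNR increment $\ell$ increases it by an amount in $[0,2\ell m]$. So the functions $\theta\mapsto F_\theta(\mathbf x)$ are uniformly bounded and uniformly Lipschitz in $(\mathbf k/m,g)$. We can therefore partition the signal space into at most $m$ cells, within each of which these functions differ uniformly by $o(1)$.

Let $U$ be the cell of $\mathbf x$. Define $F^U_\theta$ like $F_\theta$, using the law conditioned on $U$. The two information densities differ by $\log\frac{p(\mathcal D_\theta\mid U)}{p(\mathcal D_\theta)}$, whose expected absolute value is at most $\log m+1$. With the Lipschitz property and information stability, this gives
$$\mathbb E\Big[\sup_\theta|F_\theta^U-F_\theta|+\sup_g|F_{0,g}-I(g)|\Big]\to0 .$$
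By Markov's inequality, the conditional law satisfies (12) for all cells outside a set of probability $o(1)$. Conditioning on a function of $\mathbf x$ does not increase $J(n\mathbf 1,0)$ on average. So one of these good cells increases it by at most $o(m)$. We replace the law by this conditional law. The remaining steps do not need it to be stationary.

*Step 2: the value of one row.* Let $\Delta_t(\theta)$ be the increase in $J$ from one more row of frame $t$. Put
$$\varepsilon_t(\theta)=\Big(\tfrac12\log\big(1+M_t(\theta)/\sigma^2\big)-\Delta_t(\theta)\Big)_+ .$$
We claim that
$$\max_{\mathbf k}\int_{[0,\Gamma-1]^T}\varepsilon_t(\mathbf k,g)\,dg\to0. \tag{13}$$

Let $\ell\to0$ so slowly that $\ell m\to\infty$ and the first quantity in (12) is $o(\ell m)$. The function $M_t$ takes values in $[0,1]$ and is nonincreasing in $g_t$. So, outside a set of $g$ of volume $O(\sqrt\ell)$,
$$M_t(\mathbf k,g)-M_t(\mathbf k,g+\ell\mathbf 1_t)\le\sqrt\ell .$$
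Since $\varepsilon_t$ is bounded, it suffices to show that $\varepsilon_t\to0$ along any sequence of such points. We may assume that $M_t\to M$.

Apply claim 1 of Proposition 2 to $x_t$ and $\mathcal D_\theta$. By (12) and the I-MMSE identity, $2\Lambda/(\ell m)\to M$ in probability. Let $\hat x$ be the posterior mean and $h=x_t-\hat x$. Taking $v=\hat x$ gives $\|h\|^2/m\ge M-o_P(1)$. The mean of $\|h\|^2/m$ tends to $M$, so $\|h\|^2/m\to M$ in probability.

Let $h^*$ be a conditionally independent copy of $h$. Adding $h^*$ to the data does not change $\Lambda$. Taking $v=\hat x\pm bh^*$, with $0<b\le1$, gives $|\langle h,h^*\rangle|/m\le2b+o_P(1)$. Since $b$ is arbitrary, $\|h-h^*\|^2/m\to2M$ in probability.

Let $a$ be the new row and $w$ its noise. Let $p$ be the density of $\langle a,h\rangle+w$ given $(\mathcal D_\theta,a)$. Write $\varphi_s$ for the $N(0,s)$ density, and put $q=\varphi_{\sigma^2+M}$. Then
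$$\mathbb E\!\int p^2=\mathbb E\,\varphi_{2\sigma^2+\|h-h^*\|^2/m}(0),\qquad \mathbb E\!\int pq=\mathbb E\,\varphi_{2\sigma^2+M+\|h\|^2/m}(0).$$
Both tend to $\int q^2$, so $\mathbb E\int(p-q)^2\to0$.

We have $p,q\le p_*:=\varphi_{\sigma^2}(0)$. The function $s\mapsto s\log(p_*/s)$ is nonnegative and uniformly continuous on $[0,p_*]$. Integrating over larger and larger bounded intervals shows that the expected entropy of $p$ has lower limit at least the entropy of $q$. Subtracting the entropy of $w$ gives $\liminf\Delta_t\ge\frac12\log(1+M/\sigma^2)$. This proves (13).

*Step 3: exchange rows for SNR.* Start with $\mathbf k=n\mathbf 1$ and with $g$ uniform on $[0,b]^T$, where $0<b\le1$. Remove the rows one by one in a fixed order. Suppose that removing a row of frame $t$ leads to $\theta$. Put $u=\sigma^2/(\sigma^2+M_t(\theta))$, and increase $g_t$ by $u/(m\sigma^2)$.

The removal lowers $J$ by at least $-\frac12\log u-\varepsilon_t(\theta)$. By concavity, the added SNR raises $J$ by at most $(1-u)/2$. The net decrease is therefore at least
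$$\tfrac12(u-1-\log u)-\varepsilon_t(\theta).$$

Each update changes only $g_t$, by an amount that is nondecreasing in $g_t$. So it does not contract volume, and the density of $g$ stays at most $b^{-T}$. Also, $g$ stays in $[0,\Gamma-1]^T$. By (13), the expected sum of the $nT$ terms $\varepsilon_t$ is $o(m)$.

Let $\bar u_t$ be the average of the $n$ values of $u$ for frame $t$. The final SNR of that frame is at least $n\bar u_t/(m\sigma^2)$. The initial SNRs contribute at most $bTm/2$ to $J$. Using (12), fact 3 of Proposition 1 and Jensen's inequality,
$$\frac{J(n\mathbf 1,0)}m+\frac{bT}2\ge\mathbb E\sum_{t=1}^T\Big[R\Big(\frac{\delta\bar u_t}{\sigma^2}\Big)+\frac\delta2(\bar u_t-1-\log\bar u_t)\Big]-o(1).$$
By (4), each bracket is at least $\frac\delta2\log(V/\sigma^2)$. Let $m\to\infty$ and then $b\to0$. ∎

### E. Proof of Theorem 3

We use the spherical cap estimate. A uniform codeword has correlation at least $s\in[0,1)$ with a fixed direction with probability $(1-s^2)^{k/2}e^{o(k)}$.

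*Claim 1.* Given the codebook, the signal is stationary, and we can take $\omega=2/\sqrt d\le\sigma$. Conditioning on the phase changes $\imath(g)$ by $\log\frac{p(r\mid\phi)}{p(r)}$. This is at most $\log d$, and by Markov's inequality it is at least $-\epsilon m$ w.o.p.

Given the phase, the information density is a sum, over the blocks $\zeta$ that meet the window, of the terms
$$\langle v,\zeta\rangle-\log\Big(N^{-1}\sum_{\zeta^*\in\mathcal C}e^{\langle v,\zeta^*\rangle}\Big),\qquad v=u\zeta+\sqrt u\,z .$$
Here $u$ is the sum of the SNRs over the life of the block. The list of values $u$ does not depend on $\phi$. W.o.p., $\langle v,\zeta\rangle/k$ and $\|v\|^2/k$ are close to $u$ and $u^2+u$.

The number of other codewords with correlation at least $s$ with $v$ is binomial. Put $e(s)=1+\frac12\log(1-s^2)$. W.o.p., this number is $e^{k(e(s)\pm\epsilon)}$ if $e(s)>0$, and it is zero if $e(s)<0$. Using a finite grid of $s$, each term divided by $k$ is w.o.p. within any given tolerance of a constant that depends only on $u$.

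Markov's inequality and the Borel–Cantelli lemma give this concentration for almost every sequence of codebooks, for all rational profiles and tolerances. It extends to all profiles, because $\imath(g)/m$ is equicontinuous in $g$ when $\|z_j\|\le2\sqrt m$. The means converge because the second moments are bounded. So Signal Model 1 holds.

Any $T$ frames are determined by the phase and $T+d-1$ codeword indices. Hence $R\le1/d$. Since $\delta=\nu/d$, fact 4 of Proposition 1 gives $e^{4\omega/\sigma}V\le\sigma^2e^{4+2/\nu}<\eta$. Apply Theorem 1.

*Claim 2.* For small $c$, the at most $T+d$ blocks alive in $[1,T]$ have distinct indices w.o.p. Condition on this, and remove these codewords to obtain $\mathcal C_0$. The blocks are then independent, uniform on the sphere, and independent of $\mathcal C_0$. Consider the *reference run*, in which the algorithm's calls are answered by the denoiser for $\mathcal C_0$.

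(a) *Let $\zeta$ be a block, and let $e$ be a unit vector computed from the data, the phase and independent randomness. Then $|\langle e,\zeta\rangle|\le\sqrt{\eta k}$ w.o.p.*

Extend the signal beyond $[1,T]$ with independent uniform blocks, and supply the additional measurements. Reveal all blocks except the $2d-1$ born within $d-1$ frames of $\zeta$. The remaining data are $M\mathbf z+w$. Here $\mathbf z$ lists the hidden blocks, and the entries of $M$ are zeros or independent $N(0,1/m)$ variables.

Suppose first that the hidden blocks are standard Gaussian. The posterior covariance $\Sigma$ of $\zeta$ is a diagonal block of $(I+M'M/\sigma^2)^{-1}$. If only $d$ consecutive blocks were hidden, they would be seen by at most $2dn$ rows. Their total variance would then fall by at most $2dn$. So at one of the $d$ positions, the expected fall is at most $2n$. By shift invariance we can put $\zeta$ at that position. Hiding more blocks only increases $\Sigma$. Hence $\mathbb E\,\mathrm{tr}(I-\Sigma)\le2n$.

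The map $M\mapsto(I+M'M/\sigma^2)^{-1}$ is $(1/\sigma)$-Lipschitz in Frobenius norm. Gaussian concentration therefore gives $\mathrm{tr}(I-\Sigma)\le3n$ w.o.p. Given $M$, the posterior mean of $\zeta$ has law $N(0,I-\Sigma)$. So its norm is w.o.p. at most $2\sqrt n\le\frac12\sqrt{\eta k}$. The posterior of $\langle e,\zeta\rangle$ is Gaussian with variance at most one. Thus $|\langle e,\zeta\rangle|\le\frac34\sqrt{\eta k}$ w.o.p.

To pass to the sphere, rescale each Gaussian block to norm $\sqrt k$. With probability bounded below, and independently of the directions, this moves every hidden block by at most $1$. On that event, and when $\|M\|=O(1)$, the mean of the data moves by $O(1)$. The Cauchy–Schwarz argument of Appendix B shows that exponentially rare events stay exponentially rare. This proves (a).

(b) *W.o.p., for every unit vector $e$, at least $e^{k/2}$ points $\zeta^*\in\mathcal C_0$ have $\langle e,\zeta^*\rangle\ge\sqrt k/2$.*

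For a fixed direction, the expected number of points with correlation at least $0.6$ exceeds $e^{0.7k}$. Apply the binomial Chernoff bound on a $0.1$-net of size at most $21^k$.

Now consider a call on a window of length $L$. Given the phase, the posterior treats the blocks independently. It gives codeword $\zeta^*$ a weight $e^{\langle v,\zeta^*\rangle}$, where $v$ is a sum of subvectors of the input. Over all phases, at most $d(L+d)$ such vectors $v$ occur.

For small $c$, a union bound makes (a) hold for the directions of all these vectors in all calls of the reference run, and for all removed codewords. Since $\sqrt\eta<1/2$, (b) shows that the removed codewords would receive a fraction at most $(T+d)e^{-k/2}$ of each block's weight.

The number of blocks in the window is the same for every phase. So the posterior for $\mathcal C_0$ is the posterior for $\mathcal C$ conditioned on using no removed codeword. The two denoiser outputs therefore differ in norm by at most
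$$2\sqrt{Lm}\,(L+d)(T+d)e^{-k/2}.$$
After the $N(0,m^{-2})$ errors are added, the total variation distance between the answers is at most $m$ times this. For small $c$, the true run and the reference run can thus be coupled to agree w.o.p.

Finally, apply (a) to each group of coordinates of each output of the reference run. This gives $|\langle\hat x_t,x_t\rangle|\le\sqrt{\eta m}\,\|\hat x_t\|$. Hence $\|x_t-\hat x_t\|^2\ge(1-\eta)m$. ∎

### F. Proof of Corollary 1

Let $X_t$ be one coordinate. Constants below depend only on $\alpha,\beta,\nu$. We have $\delta=\nu\lambda$, and $\lambda d$ is bounded above and below. Ramps start at rate $2\lambda$, and their starts are at least $d$ frames apart.

*Upper bound.* Divide time into intervals of length $\ell=\lfloor\sigma d\rfloor$. Let $U$ record the initial state and, for each interval, whether a ramp starts there and with which slope. Its entropy per frame is at most $H=2\lambda\log(e/(\lambda\ell))$, apart from a boundary term.

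Move every ramp to the beginning of its interval and add up the moved ramps. This gives a function $\tilde X$ of $U$. At most two ramps affect the difference at any time, so $|X_t-\tilde X_t|\le2\ell/d\le2\sigma$. Conditioning on $U$ and using the Gaussian capacity bound gives $R(\gamma)\le H+2\gamma\sigma^2$. By fact 4 of Proposition 1,
$$V\le5\sigma^2\big(e/(\lambda\ell)\big)^{4/\nu}\le C\sigma^{2-4/\nu}.$$
Also $R(\gamma)\le\gamma/2$, so $V\le2$.

*Lower bound.* Define $V_T$ by (4), with $R_T(\gamma)=I(\gamma\mathbf 1_{[1,T]})/T$ in place of $R$. Then $V_T\to V$. Let $\gamma$ attain $V_T$, and let $E$ be the minimum mean squared error at this SNR, averaged over the $T$ frames. By (3), the first-order condition is $\tau^2:=\delta/\gamma=\sigma^2+E$. In particular, $\sigma\le\tau\le\sqrt2$.

The entropy rate of $X$ is at least
$$\lambda\log(d/\alpha)+\lambda\log(d/\beta)=2\lambda\log d-O(\lambda).$$
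The state at time $s$ and the value $X_{s+d}$ determine the path in between. Indeed, any current ramp must finish, and then at most one new ramp makes progress. So samples spaced $d$ apart determine the path, up to boundary terms. Averaging over the $d$ offsets, the conditional entropy satisfies
$$\mathsf H(X_1,\dots,X_T\mid r)\le\frac1d\sum_{t=1}^T\mathsf H(X_t\mid r)+o(T).$$

To describe $X_t$, first say whether it is $0$, $1$, $-1$ or inside a ramp. This costs at most $\log4$. The last case has probability $2\lambda(d-1)$, which is bounded below. In that case $dX_t$ is an integer. An integer variable with variance $s$ has entropy at most $\frac12\log(2\pi e(s+\frac1{12}))$. By Jensen's inequality, the conditional entropy per frame is at most $\lambda\log(1+d^2E)+O(\lambda)+o(1)$.

Since $d^{-2}\le\sigma^2$, we have $1+d^2E\le d^2\tau^2$. So, for large $T$,
$$R_T(\gamma)\ge2\lambda\log(1/\tau)-O(\lambda).$$
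Therefore $V_T\ge C^{-1}\tau^{2-4/\nu}$. As $\sigma\le\tau\le\sqrt2$, this is at least a constant times $\sigma^{2(1-2/\nu)_+}$. ∎
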